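# THE PRICE OF FEEDBACK IN CONSISTENT DYNAMIC NON-MONOTONE SUBMODULAR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stability matters for a solution that people can see, and people who see a solution can influence later updates. Yet the recent ConsistentSample algorithm, which maintains a $(3-2\sqrt2-\epsilon)$-approximation for non-monotone submodular maximization under a cardinality constraint $k$ with $\mathcal O(\log k/\epsilon^2)$ changes per update, assumes that the updates ignore its output. We determine the cost of letting $b$ bits about the output reach the adversary after each update. For every fixed expected ratio below $3-2\sqrt2$, the optimal worst-case number of changes is $\Theta(\min\{k,\sqrt{bk}\})$, so one bit already rules out logarithmic consistency. For amortized changes we find the exact leading constant. Keeping a fixed ratio $\alpha<1/4$ in every execution costs
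$$(1+o(1))\,\frac{b}{\log_2(1/\sqrt\alpha-1)}$$
expected changes per update as $b\to\infty$, provided $k$ exceeds a suitable power of $b$. Against unrestricted adaptive adversaries on $N$ elements, the corresponding cost is $\Theta(\min\{k,\log N\})$. The lower bounds hold for directed cut functions known in advance. The matching algorithms use exponential time.

## 1 INTRODUCTION

Consistent submodular maximization asks for a valuable subset of an evolving collection that is edited only lightly after each update (Dütting et al., 2024; 2025; 2026). Typical examples are a displayed summary and a recommendation list.

Two recent papers treat non-monotone objectives. Anonymous (2027) developed ConsistentSample, which handles insertions and deletions with ratio $1/(3+2\sqrt2)-\epsilon=3-2\sqrt2-\epsilon$ and $\mathcal O(\log k/\epsilon^2)$ changes per update. Its experiments measure a second notion of stability, the cumulative number of changes. For insertions only, Aggarwal (2026) obtained ratio $1/4-\epsilon$ with $\mathcal O(\epsilon^{-2})$ changes and proved that $1/4$ is optimal for constant consistency.

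Both algorithms assume an oblivious adversary. This sits uneasily with the applications, where users react to what is displayed. A click on one of $k$ displayed items, for example, returns about $\log_2k$ bits. Such information is especially dangerous for a non-monotone objective, because selected elements can destroy the value of a later arrival. This raises two questions.

> ***Q1.*** *Does logarithmic consistency survive a small amount of feedback?*
>
> ***Q2.*** *If changes are counted cumulatively, how many does each bit of feedback cost?*

**Our Contributions.** We answer both questions with lower bounds and matching algorithms.

- Against $b\ge1$ bits per update, every constant expected ratio requires $\Omega(\min\{k,\sqrt{bk}\})$ changes in some update, even without deletions. This is tight for every fixed ratio below $3-2\sqrt2$ (Theorem 3.2).
- For algorithms that keep their ratio in every execution, we determine the amortized trade-off. For large $b$ and sufficiently large $k$, a budget of $C=\Theta(b)$ changes per update buys ratio $(1+2^{b/C})^{-2}+o(1)$ and no more (Theorem 3.1). Thus ratio $1/9$ costs one change per bit, ratio $3-2\sqrt2$ costs two, and the price diverges at $1/4$.
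- Against unrestricted adaptive adversaries on $N$ elements, keeping any fixed ratio below $1/4$ in every execution costs $\Theta(\min\{k,\log N\})$ expected amortized changes (Corollary 3.3).

Our algorithms serve to show that the lower bounds are tight. They query only active elements, but we claim no efficient time or query bound.

**Challenges and Techniques.** An adversary can name some selected elements and insert a vertex whose value they block. Naming a new set each time wastes bits. Our adversary instead keeps one target set and edits it slightly using a covering code. Each forced removal then costs only the logarithm of an odds ratio. A recursion drives the algorithm to a place where this odds ratio is at most about $(1/\sqrt\alpha-1)^2$.

The matching algorithm must regain as much unpredictability per change as the adversary can remove. We prove a general transition lemma for this purpose. If a family of good solutions has constant probability under every Santha–Vazirani source of a given bias, then there is a random repair rule that regains a fixed amount of entropy per change, up to a constant per repair. The bias that submodular maximization tolerates gives the same constant as the lower bound.

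### 1.1 Additional Related Work

**Consistent submodular maximization.** The closest construction is that of Aggarwal (2026), who adapts an instance of Buchbinder et al. (2019) into groups of shrinking size and growing arc weight. We borrow this hierarchy and add moving targets and adaptive recursion. Our Lemma B.3 is a variant of his checkpoint inequality and of the subsampling analysis of Feldman et al. (2018). Aiming a new element at the current solution also underlies the perfect-alignment example of Dütting et al. (2025). Feldman et al. (2026) prove adaptive-adversary lower bounds for a different measure, competitive recourse.

**Bounded adaptivity and entropy.** Adversaries with limited resources are studied by Cherapanamjeri et al. (2023) and Ben-Eliezer et al. (2025). Union bounds over short transcripts are standard in adaptive data analysis (Dwork et al., 2015). Our repair analysis is a form of entropy compression (Moser, 2009), phrased through matrix norms as in Achlioptas et al. (2019). Assadi & Yazdanyar (2026) apply entropy compression to dynamic coloring against adaptive adversaries. The transition lemma combines the sources of Santha & Vazirani (1986) with an infimum convolution in the spirit of Maurey (1991).

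### 1.2 Preliminaries

A submodular $f:2^V\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$ is fixed in advance on a finite set $V$. Write $f(u\mid S)=f(S\cup\{u\})-f(S)$. Each update inserts or deletes one element, and $X_t$ is the active set after update $t$. The algorithm then outputs a *feasible* set, meaning $S_t\subseteq X_t$ with $|S_t|\le k$. Initially $X_0=S_0=\emptyset$. The best feasible value is $\mathrm{OPT}_t$. A *directed cut function* gives the total weight of the arcs leaving $S$. We write $\log$ for $\log_2$.

A **$b$-bit adversary** consists of an observer and an updater, who may share coins hidden from the algorithm. The observer sees all updates and outputs, and sends a $b$-bit message after each output. The updater chooses the next update from the messages and shared coins alone. The case $b=0$ is the oblivious model. Any adaptive adversary is a $\lceil\log|V|\rceil$-bit adversary, since a message can name the next element to insert or delete.

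We study two quantities. In each, the guarantee must hold for all $f$, all $b$-bit adversaries and all times.

- $C_{\rm wc}(\alpha,b,k)$ is the least $C$ for which some algorithm always has $|S_t\triangle S_{t-1}|\le C$ and satisfies $\mathbb E[f(S_t)/\mathrm{OPT}_t]\ge\alpha$, where $0/0=1$. For a fixed update sequence, this is the form of guarantee that ConsistentSample gives.
- $C_{\rm am}(\alpha,b,k)$ is the infimum of the $C$ for which some algorithm always has $f(S_t)\ge\alpha\,\mathrm{OPT}_t$ and satisfies $\mathbb E\sum_{t\le T}|S_t\triangle S_{t-1}|\le CT$.

Our adversaries insert each element at most once. Our algorithms also permit reinsertion.

## 2 ADVERSARY AND ALGORITHM DESIGN

This section describes the two sides of the amortized trade-off. Parameters are local to each subsection and its appendix. The worst-case constructions appear in Appendix C.

### 2.1 THE PUMP ADVERSARY

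Fix $\lambda>1$ with $\alpha_\lambda:=(1+\sqrt\lambda)^{-2}<\alpha$, and set
$$\delta=(\alpha-\alpha_\lambda)/11,\qquad \alpha'=\alpha-\delta,\qquad \xi_j=\alpha'+j\delta .$$
Let $L$ be the least index with $\xi_L>1$. For a large integer $\Delta$, put $m_j=\Delta^{3(L-j)}$ for $j\le L$ and $n_j=m_j/\Delta$ for $j<L$. Assume $k\ge m_0$, and fix a horizon $T\ge\Delta m_0$.

The graph is a tree of vertex groups, where a group at level $j$ has $m_j$ vertices. The root has equal arcs of total weight $1$ to a sink that is never inserted. A group $G$ at level $j<L$ has $T$ children for each $n_j$-subset $Y\subseteq G$. Each such child *points to* $Y$: it has all possible arcs into $Y$, with equal weights totalling $(2/\delta)^{j+1}$.

The adversary inserts the root, calls Algorithm 1 on it, and stops after $T$ updates in total. Here $S$ always denotes the current output.

**Algorithm 1** PUMP$(G,j)$

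1. If $j=L$, return. Otherwise let the target $Y$ be a fixed $n_j$-subset of $G$.
2. While $|S\cap G|\ge\xi_jm_j$:
   - Take an unused child $G'$ that points to the current $Y$.
   - Insert the vertices of $G'$ one at a time, calling SHIFT on $Y$ after each output.
   - Call PUMP$(G',j+1)$, which uses its own target.
   - Delete the vertices of $G'$ one at a time, calling SHIFT on $Y$ after each output.

SHIFT consults a fixed list of small modifications of $Y$, constructed in Lemma A.2. It replaces $Y$ by the first member $Y'$ with $|S\cap Y'|\ge|S\cap Y|+\Delta$. If there is none, the call *fails* and $Y$ is unchanged. Changing $Y$ affects only the choice of later children; the graph stays fixed.

Each message contains the result of at most one SHIFT call and one loop test.

### 2.2 THE SPREADREPAIR ALGORITHM

Choose $\rho\in(\sqrt\alpha,1/2)$ and let $\kappa=(1-\rho)/\rho$. Choose $\gamma,\eta>0$ with $(1-4\gamma)\rho^2=\alpha+3\eta$. If $k<1/(\gamma^2\eta)$, the algorithm outputs an optimum at every step. Otherwise set
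$$d=\lfloor\gamma k\rfloor,\qquad m=\lfloor(1-2\gamma)k/(1-\rho)\rfloor .$$

Let $K(p)$ retain each element of $K$ independently with probability $p$, and put $h_p(K)=\mathbb Ef(K(p))$. The function $h=h_\rho$ is submodular. In an ordered list, the *gain* of an element is its $h$-marginal with respect to its predecessors. The algorithm maintains such a list $K$, called the *core*, which depends only on the updates.

**Algorithm 2** SPREADREPAIR

1. Divide time into epochs of $d$ updates. Before each epoch, find a list of $m$ distinct active elements whose smallest gain is as large as possible. If it exists and this gain is positive, let $K$ be the list and $\theta$ the gain. Otherwise set $K=\emptyset$ and $\theta=0$.
2. After update $t$:
   - Remove the deleted element, if any, from $K$.
   - While some active $u\notin K$ has $h(u\mid K)>\theta$, append $u$. Whenever this makes $|K|>m+d$, evict an element of gain exactly $\theta$.
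   - Call the result $K_t$, and let $\mathcal G_t=\{S\subseteq K_t:|S|\le k,\ f(S)\ge\alpha\,\mathrm{OPT}_t\}$.
   - Compute a stochastic matrix $Q_t$ from $2^{K_t}$ to $\mathcal G_t$ minimizing $\max_{S\in\mathcal G_t}\sum_{Z\subseteq K_t}Q_t(Z,S)\,\kappa^{|Z\triangle S|}$.
   - Output $S_t\sim Q_t(S_{t-1}\cap K_t,\cdot)$.

Ties are broken by fixed rules. The objective defining $Q_t$ penalizes both long moves and sending many old solutions to the same new one.

## 3 THEORETICAL ANALYSIS

We outline the arguments here and give complete proofs in Appendices A–C. Write $\kappa_\alpha=1/\sqrt\alpha-1$.

**Amortized Lower Bound.** Suppose the algorithm selects a fraction $x$ of a group and a fraction $y$ of its target. PUMP stays inside a child for as long as the child's selected fraction noticeably exceeds $x$. On leaving, the approximation guarantee therefore forces $x(1-y)\gtrsim\alpha$, which gives
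$$\frac{y(1-x)}{x(1-y)}\lesssim\kappa_\alpha^2 .$$
The logarithm of the left side is the number of bits SHIFT needs to bring one more selected element into the target. Each such element forces a removal, and each removal is preceded by an addition. Hence $2\log\kappa_\alpha$ bits force two changes.

**Amortized Upper Bound.** Select the core elements sequentially, with arbitrary conditional probabilities in $[\rho,1-\rho]$. The expected value is always at least about $\rho^2\,\mathrm{OPT}_t$. By duality, the objective defining $Q_t$ is then at most a constant. Consequently $\mathbb E[\kappa^{\text{changes}}]\le2^{\mathcal O(T)}$ on each fixed update sequence. Feedback multiplies this bound by at most $2^{bT}$, and $\kappa\to\kappa_\alpha$ as $\rho\to\sqrt\alpha$.

**Theorem 3.1.** *Fix $\alpha\in(0,1/4)$ and $\epsilon\in(0,1)$.*

*(i) There are constants $b_0,D$ such that, for $b\ge b_0$ and $k\ge b^D$,*
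$$C_{\rm am}(\alpha,b,k)\ge(1-\epsilon)\,b/\log\kappa_\alpha .$$
*On a directed cut instance, one deterministic adversary forces this average on every output sequence that keeps ratio $\alpha$.*

*(ii) For all $b$ and $k$, an algorithm that does not know $b$ achieves*
$$C_{\rm am}(\alpha,b,k)\le(1+\epsilon)\,b/\log\kappa_\alpha+\mathcal O_{\alpha,\epsilon}(1).$$

**Worst-Case Consistency.** With $C$ changes per update, a solution of size $\Omega(k)$ stays mostly intact for $\Omega(k/C)$ updates. In that time the observer can describe $\Omega(\min\{k,bk/C\})$ of its elements, and one insertion can make them all harmful. Conversely, an algorithm can renew its random choices every $d$ updates and repair the effect of the $\mathcal O(bd)$ leaked bits. This costs $\mathcal O(k/d+bd)$ changes per update.

**Theorem 3.2.** *Let $b\ge1$. For every fixed $\alpha\in(0,1]$, we have $C_{\rm wc}(\alpha,b,k)=\Omega_\alpha(\min\{k,\sqrt{bk}\})$, even for insertions only and a known directed cut function. For fixed $\alpha\in(0,3-2\sqrt2)$,*
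$$C_{\rm wc}(\alpha,b,k)=\Theta_\alpha(\min\{k,\sqrt{bk}\}).$$

In particular, for fixed $\epsilon$, the expected ratio of ConsistentSample against one-bit adversaries tends to zero as $k$ grows. Its oblivious-adversary assumption is therefore necessary for any algorithm with that consistency.

**Unrestricted Adaptivity.** Theorem 3.1(ii) with $b=\lceil\log N\rceil$, together with a small instance given in Appendix C.3, yields the following.

**Corollary 3.3.** *Fix $\alpha\in(0,1/4)$ and let $N\ge8$. On ground sets of at most $N$ elements, the optimal expected amortized number of changes needed to keep ratio $\alpha$ in every execution, against arbitrary adaptive adversaries, is $\Theta_\alpha(\min\{k,\log N\})$.*

## 4 CONCLUSION

One bit of feedback per update raises the worst-case consistency of non-monotone submodular maximization to order $\sqrt k$. Cumulative changes degrade more gently, at an asymptotically exact price per bit. We leave open whether efficient algorithms attain these bounds, and whether the worst-case upper bound extends to larger ratios. We have also not determined the amortized trade-off when the ratio is required only in expectation.

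## APPENDIX

## A ANALYSIS OF PUMP

We use the parameters of Section 2.1 and fix an output sequence that always has ratio at least $\alpha$. Asymptotic notation refers to $\Delta\to\infty$ with $\alpha,\lambda$ fixed. For $j<L$, define
$$x_j=\xi_j-3\delta,\qquad y_j=\frac{\lambda x_j}{1-x_j+\lambda x_j},\qquad s_j=\Big\lceil\frac{\Delta}{y_j-x_j}\Big\rceil .$$
Then $0<x_j<y_j<1$ and $s_j=\Theta(\Delta)$. When $j$ is fixed, we drop the subscript and write $m'=m_{j+1}$. Thus $n=\Delta^2m'$ and $m=\Delta^3m'$.

We first show that the algorithm must keep targets from filling up.

**Lemma A.1.** *The call on the root never returns. When a call on a level-$(j+1)$ group pointing to $Y$ returns, $|S\cap Y|\le(y_j-3\delta)n_j$.*

*Proof.* At each loop test of the root, only the root is active. The algorithm must then select at least an $\alpha>\xi_0$ fraction of it.

When a call on $G'$ returns, the active groups are exactly $G'$ and its ancestors. Moreover $|S\cap G'|<\xi_{j+1}m'$, also when $j+1=L$. The feasible set $G'$ has value $(2/\delta)^{j+1}$, and the arcs out of its ancestors weigh at most a $\delta$ fraction of this in total. Hence
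$$\xi_{j+1}\,(1-|S\cap Y|/n)\ge\alpha-\delta=\alpha' .$$
By Cauchy–Schwarz,
$$x(1-y)=\Big(\frac1x+\frac{\lambda}{1-x}\Big)^{-1}\le\alpha_\lambda .$$
Since $\xi_{j+1}=x+4\delta\le2$, it follows that
$$\xi_{j+1}(1-y+3\delta)\le\alpha_\lambda+4\delta+6\delta=\alpha' .$$
Comparing the first and last displays proves the claim. □

Call $S$ *usable* for an $n$-subset $Y\subseteq G$ if
$$|S\cap(G\setminus Y)|\ge xm+s\qquad\text{and}\qquad|S\cap Y|\le y(n-s).$$

**Lemma A.2.** *For each $G$ and $Y$, there is a list of at most $\lambda^{\Delta+o(\Delta)}$ sets $Y'\subseteq G$, each with $|Y'|=n$ and $|Y'\setminus Y|=s$, on which SHIFT succeeds for every usable $S$.*

*Proof.* Form $Y'$ by exchanging $s$ random elements of $Y$ for $s$ random elements of $G\setminus Y$. The two samples are independent, and each is drawn without replacement.

Fix a usable $S$. Given the earlier draws, each incoming element lies in $S$ with probability at least $x$. Each outgoing element lies in $S$ with probability at most $y$. So $|S\cap Y'|-|S\cap Y|\ge(y-x)s\ge\Delta$ holds with probability at least
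$$\pi=\Pr[\mathrm{Bin}(s,x)\ge ys]\cdot\Pr[\mathrm{Bin}(s,y)\le xs].$$
Stirling's formula gives $\pi=\exp(-s[\mathrm{KL}(y\|x)+\mathrm{KL}(x\|y)]-o(s))$, where $\mathrm{KL}$ is binary relative entropy. Also
$$\mathrm{KL}(y\|x)+\mathrm{KL}(x\|y)=(y-x)\ln\frac{y(1-x)}{x(1-y)}=(y-x)\ln\lambda .$$
Thus $\pi=\lambda^{-\Delta-o(\Delta)}$.

A list of $\lceil m/\pi\rceil$ independent samples fails for a given usable $S$ with probability at most $e^{-m}$. There are at most $2^m$ choices of $S\cap G$, so some list works for all of them. Finally, $m\le\Delta^{3L}=\lambda^{o(\Delta)}$. □

For a fully inserted group $G$ at level $j<L$, let $U(G)$ count the SHIFT calls on its target. Let $c(G)=\sum_{t\le T}|(S_t\triangle S_{t-1})\cap G|$ count the changes to its elements. The next lemma shows that making SHIFT fail does not help the algorithm.

**Lemma A.3.** *For large $\Delta$, we have $\big(1+\frac8{\delta\Delta}\big)\,c(G)\ge2\Delta\,U(G)-|G|$.*

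*Proof.* Suppose $P$ calls succeed. The quantity $|S\cap Y|$ stays in $[0,n]$ and rises by at least $\Delta$ at each success. It falls only when an element of $G$ leaves $S$. So there are at least $\Delta P-n$ removals, and at least as many additions. Therefore
$$c(G)\ge2(\Delta P-n).\tag{1}$$

Consider iteration $i\ge2$ of the loop for $G$. Suppose that fewer than $\delta n$ changes to elements of $G$ occur during iterations $i-1$ and $i$, including their recursive calls. We show that $S$ is usable throughout iteration $i$.

That iteration starts with $|S\cap G|\ge(x+3\delta)m$. Hence, throughout it,
$$|S\cap(G\setminus Y)|\ge(x+3\delta)m-\delta n-n\ge xm+s .$$
Let $Y^\circ$ be the target at the start of iteration $i-1$. By Lemma A.1, $|S\cap Y^\circ|\le(y-3\delta)n$ at some moment of that iteration. The two iterations make at most $4m'$ SHIFT calls on this target, so $|Y\setminus Y^\circ|\le4m's$. Throughout iteration $i$,
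$$|S\cap Y|\le(y-2\delta)n+4m's\le y(n-s),$$
because $m's=\mathcal O(n/\Delta)$. This proves usability.

Each change is counted for at most two values of $i$. Thus at most $1+2c(G)/(\delta n)$ iterations contain a failure, and
$$P\ge U(G)-2m'-\frac{4m'c(G)}{\delta n}.$$
Substitute this into (1), and use $n=\Delta^2m'$ and $4\Delta m'+2n\le m$. □

**Proof of Theorem 3.1(i).** Choose $\lambda>\kappa_\alpha^2$ with $2/\log\lambda\ge(1-\epsilon/3)/\log\kappa_\alpha$. Then $\alpha_\lambda<\alpha$. Set $\Delta=\lfloor(1-\epsilon/3)b/\log\lambda\rfloor$.

By Lemma A.2, each message needs at most $\Delta\log\lambda+o(\Delta)\le b$ bits for large $b$. Also $m_0\le b^{3L+1}$ for large $b$, so we may take $D=3L+1$.

Sum Lemma A.3 over the fully inserted groups below level $L$. They are disjoint, their sizes total at most $T$, and $\sum_GU(G)=T-m_0$. Since $T\ge\Delta m_0$, the total number of changes is at least
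$$\frac{2\Delta(T-m_0)-T}{1+8/(\delta\Delta)}\ge(2-o(1))\Delta T\ge(1-\epsilon)\frac{bT}{\log\kappa_\alpha}.\qquad\square$$

## B ANALYSIS OF SPREADREPAIR

### B.1 BIASED SOURCES AND TRANSITIONS

We use two published facts about a nonnegative submodular function $g$.

- **(F1)** $\mathbb Eg(A(p))\ge p\,g(A)+(1-p)g(\emptyset)$ (Feige et al., 2011).
- **(F2)** If a random set $Z$ contains each element with probability at most $p$, with arbitrary correlations, then $\mathbb Eg(Z)\ge(1-p)g(\emptyset)$ (Buchbinder et al., 2014).

Such functions are also subadditive. In particular, any set of at most $jk$ active elements has value at most $j\,\mathrm{OPT}_t$.

Let $0<a\le c<1$. An *$[a,c]$-source* on $K$ is a random subset of $K$ such that, in a fixed order, each element is included with conditional probability in $[a,c]$ given the earlier decisions.

We will use the following **tilting observation**. Suppose $w:2^K\to\mathbb R_{>0}$ changes by a factor of at most $\kappa$ when one element is added or removed. Reweight the law of $K(p)$ by $w$. Then every conditional odds of inclusion is within a factor $\kappa$ of $p/(1-p)$. To see this, pair each completion $Z$ that omits $u$ with $Z\cup\{u\}$.

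**Lemma B.1.** *Let $Z$ be an $[a,c]$-source on $K$. Then $|Z|$ is stochastically dominated by $\mathrm{Bin}(|K|,c)$. For all $R\subseteq V$ and $A\subseteq K$,*
$$\mathbb Ef(Z\cup R)\ge(1-c)f(R),\qquad\mathbb Ef(Z)\ge\frac{1-c}{1-a}\,h_a(K)\ge a(1-c)f(A).$$

*Proof.* Generate $Z$ from independent uniform variables $\omega_u\in[0,1]$, including $u$ when $\omega_u$ is at most its conditional probability. Then
$$Z_0:=\{u:\omega_u\le a\}\subseteq Z\subseteq\{u:\omega_u\le c\}.$$
This gives the domination, and (F2) gives the first inequality.

Given $Z_0$, each other element lies in $Z$ with probability at most $(c-a)/(1-a)$. Applying (F2) to $f(Z_0\cup\cdot)$ gives the second inequality. For the third, condition on $Z_0\cap A$ and apply (F2) and then (F1). This yields $h_a(K)\ge(1-a)h_a(A)\ge(1-a)af(A)$. □

The transition lemma does not involve submodularity.

**Lemma B.2.** *Let $\rho\in(0,1/2)$ and $\kappa=(1-\rho)/\rho$. Suppose $\mathcal G\subseteq2^K$ has probability at least $\eta>0$ under every $[\rho,1-\rho]$-source. Then some stochastic matrix $Q$ from $2^K$ to $\mathcal G$ satisfies*
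$$\sum_{Z\subseteq K}Q(Z,S)\,\kappa^{|Z\triangle S|}\le1/\eta\qquad\text{for all }S\in\mathcal G .$$

*Proof.* By the minimax theorem, the smallest possible maximum of the left side equals
$$\max_y\sum_{Z\subseteq K}w_y(Z),\qquad\text{where }w_y(Z)=\min_{S\in\mathcal G}y(S)\,\kappa^{|Z\triangle S|}$$
and $y$ ranges over distributions on $\mathcal G$. If $y$ has a zero entry, then $w_y\equiv0$.

Otherwise $w_y$ is positive and changes by a factor of at most $\kappa$ between neighboring sets. By the tilting observation with $p=1/2$, the distribution proportional to $w_y$ is a $[\rho,1-\rho]$-source. Since $w_y\le y$ on $\mathcal G$,
$$\eta\sum_Zw_y(Z)\le\sum_{S\in\mathcal G}w_y(S)\le1 .\qquad\square$$

### B.2 THE CORE

We now use the parameters of Section 2.2, with $k\ge1/(\gamma^2\eta)$.

**Lemma B.3.** *The core is well defined. For every update sequence, $\sum_{t\le T}|K_t\setminus K_{t-1}|=\mathcal O(T/\gamma)$, where $K_0=\emptyset$. Moreover,*
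$$(1-\rho)|K_t|\le(1-\gamma)k,\qquad h(K_t)\ge(1-4\gamma)\rho(1-\rho)\,\mathrm{OPT}_t .$$

*Proof.* Fix an epoch, and let $X$ be the active set at its start. By the choice of $\theta$, no list of $m$ elements of $X$ has all gains above $\theta$. Removing elements from a list cannot lower the remaining gains. So all gains in $K$ stay at least $\theta$, and those of appended elements stay above $\theta$.

Suppose $|K|>m+d$ and all gains exceed $\theta$. Dropping the at most $d$ elements outside $X$ would contradict the choice of $\theta$. Hence an element to evict always exists, and it has been in the list since the epoch began. There are therefore at most $m$ evictions and $2(m+d)$ appends per epoch.

In the first epoch there are no evictions, and an element enters at most once per insertion. Each later epoch contributes $\mathcal O(k)$ entries, including its initial list, and follows $d=\Omega(\gamma k)$ updates. This proves the first claim. The size bound follows from $|K_t|\le m+d$.

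For the value bound, write $K=K_t$. Let $g_u$ be the gain of $u\in K$, let $O$ be optimal, and let $Z=K(\rho)$. Submodularity and the stopping rule give
$$\mathbb E[\mathbf 1\{u\notin Z\}f(u\mid Z)]\le\begin{cases}(1-\rho)g_u/\rho,&u\in O\cap K,\\ \theta/\rho,&u\in O\setminus K.\end{cases}$$
Also $\sum_{u\in O\cap K}g_u\le h(K)-\theta|K\setminus O|$. Using (F2) in the first step,
$$\begin{aligned}\rho(1-\rho)f(O)&\le\rho\,\mathbb Ef(Z\cup O)\\&\le\rho h(K)+(1-\rho)\big(h(K)-\theta|K\setminus O|\big)+\theta|O\setminus K|\\&\le h(K)+\theta\big(k-(1-\rho)|K|\big).\end{aligned}$$
If $\theta=0$, we are done. Otherwise the list began with $m$ elements, and evictions leave $m+d$, so $|K|\ge m-d$. This gives $(1-\rho)|K|\ge(1-4\gamma)k$. Together with $\theta|K|\le h(K)$, it bounds the last line by $h(K)/(1-4\gamma)$. □

### B.3 APPROXIMATION AND CONSISTENCY

**Proof of Theorem 3.1(ii).** Choose $\rho$ so that $\log\kappa\ge(\log\kappa_\alpha)/(1+\epsilon)$. If $k<1/(\gamma^2\eta)$, each update makes at most $2k=\mathcal O_{\alpha,\epsilon}(1)$ changes. Assume otherwise.

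Let $Z$ be any $[\rho,1-\rho]$-source on $K_t$. Lemmas B.1 and B.3 give $\mathbb Ef(Z)\ge(\alpha+3\eta)\mathrm{OPT}_t$. With Chebyshev's inequality, they also give $\Pr[|Z|>k]\le1/(\gamma^2k)\le\eta$. Since $|K_t|\le2k$, we have $f(Z)\le2\,\mathrm{OPT}_t$. If $\mathrm{OPT}_t>0$, it follows that
$$\alpha+3\eta\le\alpha+\Pr[Z\in\mathcal G_t]+2\eta .$$
Thus $\Pr[Z\in\mathcal G_t]\ge\eta$. This also holds when $\mathrm{OPT}_t=0$, since every feasible set is then good. So $\mathcal G_t$ is nonempty, every output has ratio $\alpha$, and $Q_t$ satisfies the bound of Lemma B.2.

First fix the update sequence. Define
$$J_t=\sum_{i\le t}|(S_{i-1}\cap K_i)\triangle S_i|,\qquad M_t(S)=\mathbb E\big[\kappa^{J_t}\mathbf 1\{S_t=S\}\big].$$
At most $2^{|K_{t-1}\setminus K_t|}$ subsets of $K_{t-1}$ have a given intersection with $K_t$. Hence
$$\max_SM_t(S)\le\eta^{-1}\,2^{|K_{t-1}\setminus K_t|}\max_SM_{t-1}(S).$$
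Starting from $M_0(\emptyset)=1$ and summing over the $2^{|K_T|}$ final sets gives
$$\mathbb E\,\kappa^{J_T}\le\eta^{-T}\,2^{\sum_{t\le T}|K_t\setminus K_{t-1}|}\le2^{c_0T},\tag{2}$$
where $c_0$ depends only on $\alpha$ and $\epsilon$.

Now take a $b$-bit adversary and fix its coins. It can produce at most $2^{bT}$ update sequences. The probability of a transcript is either zero or the probability of its outputs when its updates are fixed in advance. Summing (2) over these sequences gives $\mathbb E\,\kappa^{J_T}\le2^{(b+c_0)T}$. By Jensen's inequality,
$$\mathbb EJ_T\le(b+c_0)T/\log\kappa .$$
The changes not counted by $J_T$ number at most $\sum_t|K_{t-1}\setminus K_t|=\mathcal O(T/\gamma)$. □

## C WORST-CASE CONSISTENCY AND UNRESTRICTED ADAPTIVITY

### C.1 THE LOWER BOUND IN THEOREM 3.2

Consider an algorithm with expected ratio $\alpha$ and at most $C$ changes per update. Necessarily $C\ge1$. Put $a=\alpha/4$. We may assume $C\le a^2k/2$, since otherwise the bound holds. Set
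$$\ell=\Big\lfloor\frac{a^2k}{C}\Big\rfloor\ge\frac{a^2k}{2C},\qquad m=\min\Big\{\Big\lfloor\frac{ak}2\Big\rfloor,\ \Big\lfloor\frac{b\ell}{\log(2/a)}\Big\rfloor-1\Big\}.$$

**Lemma C.1.** $m\le C/a$.

*Proof.* Assume $m\ge1$. The graph has a set $U$ of $k$ vertices, each with a unit arc to a sink that is never inserted. For each $m$-subset $Y\subseteq U$, a vertex $r_Y$ has equal arcs into $Y$ of total weight $k/a$. There are also $\ell+1$ isolated vertices.

The adversary's shared coins specify a list of $2^{b\ell}$ independent uniform $m$-subsets of $U$. It inserts $U$ and then $\ell$ isolated vertices. The message after $S_k$ reports whether both $|S_k|\ge ak$ and some list member is contained in $S_k$. If so, the next $\ell$ messages identify the first such member $Y$, and the last update inserts $r_Y$. Otherwise the last update inserts an isolated vertex.

Condition on the algorithm's coins. This fixes $S_k$ and $S_{k+\ell}$ and leaves the list random. If $|S_k|<ak$, the final ratio is at most $a+C(\ell+1)/k\le3a$.

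Otherwise each list member lies in $S_k$ with probability at least $(a/2)^m$. Since $2^{b\ell}\ge(2/a)^{m+1}$, the probability that none does is at most $e^{-2/a}\le a$. Given that one does, $Y$ is a uniform $m$-subset of $S_k$, and so
$$\mathbb E|Y\setminus S_{k+\ell}|\le m\cdot\frac{C\ell}{ak}\le am .$$
The final optimum is at least $k/a$. The final output has value at most $k+(k/a)(|Y\setminus S_{k+\ell}|+C)/m$. In every case, the expected ratio is therefore at most $3a+C/m$. It must be at least $4a$. □

Since $C/a\ge4$, Lemma C.1 implies $ak/2\le2C/a$ or $b\ell/\log(2/a)\le2C/a$. Hence
$$C\ge\min\bigg\{\frac{a^2k}4,\ \sqrt{\frac{a^3bk}{4\log(2/a)}}\bigg\},$$
which is the claimed lower bound.

### C.2 THE UPPER BOUND IN THEOREM 3.2

Let $p=\sqrt2-1$, so that $p(1-p)/(1+p)=3-2\sqrt2>\alpha$. Choose $\gamma\in(0,1/100]$ small enough that, with $a=p-\gamma$ and $c=p+\gamma$,
$$\beta:=\frac{(1-\gamma)a(1-c)}{1+a}>\alpha_1:=\frac{\alpha}{1-\gamma}.$$
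Put $\eta=(\beta-\alpha_1)/4$, and set
$$d=\lceil\sqrt{k/b}\,\rceil,\quad m=\lceil2d/\gamma\rceil,\quad s=\Big\lceil\frac{2db+\ln(1/(\gamma\eta))}{\gamma}\Big\rceil,\quad r=m+2d+s .$$
If $b\ge k$, or if $k$ is below a constant depending on $\alpha$, output an optimum at every step. We may thus assume $b<k$, $m+2d\le k/20$ and $100/k\le\eta$.

We first find a set that withstands every small collection of deletions.

**Lemma C.2.** *For every active set $X$, there are a feasible $A\subseteq X$ and a number $\phi\ge0$ such that:*

1. *$f(A\setminus D)\ge(1-\gamma)\phi$ whenever $|D|\le2d$;*
2. *every feasible $O\subseteq X$ has a subset $D$ with $|D|<m$ and $f(O\setminus D)\le\phi$.*

*Proof.* Let $A$ attain
$$\phi=\max_{A\subseteq X,\ |A|\le k}\ \ \min_{D\subseteq A,\ |D|<m}\frac{f(A\setminus D)}{1-|D|/m}.$$
The first property follows from $2d\le\gamma m$. For the second, take the $D$ attaining the inner minimum for $O$. □

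Let $A_i$ be this set for $X_{id}$, with $A_i=\emptyset$ for $i\le0$. Window $i\ge0$ consists of updates $id+1,\dots,(i+1)d$. The algorithm maintains a pool whose members each hold a coin with heads probability $p$. At the start of window $i$, the pool is $A_{i-2}\cup A_{i-1}$.

**Algorithm 3** ROLLINGSAMPLE, in window $i$

1. Form a queue of at most $3k$ operations. First remove the elements of $A_{i-2}\setminus A_{i-1}$ from the pool. Then, for each element of $A_{i-1}\cup A_i$, add it if absent and give it a fresh coin.
2. After each update $t$:
   - Perform the next $\lceil3k/d\rceil$ operations, or all that remain.
   - Let $Z_t$ be the active pool members showing heads. Let $\widehat Z_t$ be its first $\min\{k,|Z_t|\}$ elements in a fixed order.
   - Output a most valuable feasible set $S_t$ with $|S_t\triangle\widehat Z_t|\le2r$.

**Consistency.** The set $Z_t$ changes by at most $\lceil3k/d\rceil+1$ elements per update, and truncation at most doubles this. So in every execution,
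$$|S_t\triangle S_{t-1}|\le4r+2\lceil3k/d\rceil+2=\mathcal O_\alpha(\sqrt{bk}).$$

**Approximation Ratio.** Fix $t$ in window $i$, and let $\tau=\max\{0,(i-1)d\}$. Condition on the adversary's coins and on the execution through time $\tau$. The updates up to time $t$ have at most $2^{2db}$ possible continuations.

Run the algorithm on one fixed continuation with $\mathrm{OPT}_t>0$. Let $K$ be the active part of the pool at time $t$. It is determined by the updates, contains $A_{i-1}\cap X_t$, and has size at most $2k$. All current coins were tossed after time $\tau$, so $Z_t$ is distributed as $K(p)$.

Let $O$ be optimal at time $t$. Apply Lemma C.2 at time $\tau$ to $O\cap X_\tau$, and put $R=D\cup(O\setminus X_\tau)$. Then
$$|R|\le m+2d,\qquad\mathrm{OPT}_t\le f(R)+\phi,\qquad f(A_{i-1}\cap X_t)\ge(1-\gamma)\phi .$$
If $f(R)\ge\frac a{1+a}\mathrm{OPT}_t$, set $R'=R$. Otherwise $\phi\ge\mathrm{OPT}_t/(1+a)$, and we set $R'=\emptyset$. In both cases, Lemma B.1 gives $\mathbb Ef(Z\cup R')\ge\beta\,\mathrm{OPT}_t$ for every $[a,c]$-source $Z$ on $K$.

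Since $2c<0.85$ and $|R'|\le k/20$, Chebyshev's inequality gives $\Pr[|Z\cup R'|>k]\le100/k\le\eta$. Also $f(Z\cup R')\le3\,\mathrm{OPT}_t$. Therefore the family
$$\mathcal H=\{Z\subseteq K:|Z\cup R'|\le k,\ f(Z\cup R')\ge\alpha_1\mathrm{OPT}_t\}$$
has probability at least $\beta-\alpha_1-3\eta=\eta$ under every such source.

Reweight $K(p)$ by $w(Z)=\exp(\gamma\,\mathrm{dist}(Z,\mathcal H))$, using Hamming distance. By the tilting observation, each conditional log-odds moves by at most $\gamma$, so the result is an $[a,c]$-source. Since $w=1$ on $\mathcal H$, we get $\mathbb Ew(Z_t)\le1/\eta$. By Markov's inequality,
$$\Pr[\mathrm{dist}(Z_t,\mathcal H)>s]\le e^{-\gamma s}/\eta\le\gamma\,2^{-2db}.$$
Outside this event, a feasible set of value at least $\alpha_1\mathrm{OPT}_t$ lies within distance $r$ of $Z_t$. Then $|Z_t|\le k+r$, so this set lies within distance $2r$ of $\widehat Z_t$. Hence $f(S_t)\ge\alpha_1\mathrm{OPT}_t$.

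For each random tape, the interactive execution coincides with the execution on one of the fixed continuations. A union bound gives $\mathbb E[f(S_t)/\mathrm{OPT}_t]\ge(1-\gamma)\alpha_1=\alpha$. This completes the proof of Theorem 3.2. □

### C.3 PROOF OF COROLLARY 3.3

For the upper bound, use Theorem 3.1(ii) with $b=\lceil\log N\rceil$, or output an optimum with at most $2k$ changes, whichever is cheaper.

For the lower bound, let $n=\min\{k,\lfloor(\log N)/3\rfloor\}$. Take a set $U$ of $n$ vertices with unit arcs to a sink that is never inserted. For each nonempty $Y\subseteq U$, add $n$ vertices, each with equal arcs into $Y$ of total weight $2n/\alpha$. The graph has at most $1+n+n2^n\le N$ vertices.

Insert $U$, and repeat the following $n$ times. Let $Y$ be the current output, so $|Y|\ge\alpha n$. Insert an unused vertex pointing to $Y$, and then delete it.

After the insertion, the optimum is at least $2n/\alpha$, so the output must have value at least $2n$. At most $n$ of this comes from $U$. Hence at least an $\alpha/2$ fraction of $Y$ has been removed. The $3n$ updates thus force at least $\alpha^2n^2/2$ changes, an average of $\alpha^2n/6$. □
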